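\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\widehat\pi^{\mathrm{ML}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Cycle}{Cycle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{On the cost of Bayesian inference with inexact scores:\\ multilevel mixing and optimal complexity}
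\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of computing posterior expectations when the score is only available through a hierarchy of approximations with error $\kappa 2^{-\beta\ell}$ and cost $2^{q\ell}$. Multilevel Stein variational gradient descent uses such a hierarchy to approximate a mean-field iterate at a fixed time. We reach the posterior itself. Under a Poincar\'e inequality, and without convexity, Hessian bounds or couplings, root mean square error $\eps$ costs $(\kappa/\eps)^{\max\{2,q/\beta\}}$, apart from an explicit burn-in term and a logarithmic factor if $q=2\beta$. The constant depends on $\beta$ and $q$ alone, and we prove that no algorithm does better. The main ingredient is a recursive Markov chain in which coarse levels reduce the cost of mixing, even if their posteriors are nearly singular with respect to the target. As an application we obtain multilevel cost bounds for nonlinear inverse problems with small observational noise.
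\end{abstract}

\section{Introduction}\label{sec:intro}

Sampling methods driven by the score $\nabla\log\pi$, such as Stein variational gradient descent (SVGD) \cite{LW16}, are expensive when each evaluation of the score requires the solution of a differential equation. Weissmann and Zech \cite{WZ24} proposed to use a hierarchy of approximate scores, with uniform error $O(2^{-\beta\ell})$ and cost $2^{q\ell}$ on level $\ell$. For their multilevel SVGD method they state, up to logarithms, the cost $\eps^{-\max\{2,q/\beta\}}$ of multilevel Monte Carlo (MLMC) \cite{Giles08,Heinrich01}. The quantity being approximated is an expectation under the mean-field iterate at a fixed time $T$, and the constants grow exponentially in $T$. The multilevel method in \cite{AVP22} does aim at $\pi$, but assumes that the mean-field flow converges exponentially. The finite-particle rates in \cite{BBG25,LGLN27} concern exact scores. In this paper we answer the underlying question: given such a hierarchy, what does it cost to compute expectations under $\pi$ itself?

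Our motivation is the inverse problem of recovering $x\in\R^d$ from data $y=\cG(x)+\sigma\eta$. For a prior $\Q_0$ and noise $\eta$ with density proportional to $e^{-\psi}$, the posterior is
\begin{equation}\label{eq:posterior}
\pi(\dd x)\propto \exp\big(-\psi(F(x))\big)\,\Q_0(\dd x),
\end{equation}
where $F=(y-\cG)/\sigma$. Discretizing the forward map gives approximations $F_\ell$ and $\pi_\ell$. Besides the tolerance $\eps$, the problem has a second parameter. Measured on the length scale of the posterior, the error on level $\ell$ is $\kappa2^{-\beta\ell}$, and $\kappa$ is large when the data are informative or the posterior mixes slowly.

For fixed $\kappa$, MLMC rates are known for multilevel Markov chain Monte Carlo \cite{HSS13,DKST15,MNT23}, sequential Monte Carlo and transport methods \cite{BJLTZ17,BDJ26}, and ratio estimators \cite{SST17}. The constants in these results depend on bounds for the likelihood or on properties of couplings. The methods use the hierarchy to reduce variance, which requires neighbouring posteriors to overlap. This can fail on all levels with $\kappa2^{-\beta\ell}\gg1$, see \cite{LPU18}. If these levels are discarded, each evaluation costs at least $\kappa^{q/\beta}$. The best mixing bounds we know for Lipschitz potentials are quadratic in the Lipschitz constant \cite{FYC23}. The two costs multiply, and one effective sample costs $\kappa^{2+q/\beta}$.

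We show that this product can be replaced by a maximum. The starting point is that the error in \cite{WZ24} is measured in the \emph{gradient}. Up to an additive constant, level $\ell$ is therefore accurate on every region of diameter $2^{\beta\ell}/\kappa$, however wrong it may be globally. A diffusive chain stays in such a region for a time proportional to the squared diameter. This suggests consulting level $\ell$ at a frequency proportional to $2^{-2\beta\ell}$, which is the rate of variance decay in MLMC. The difficulty is to nest many levels without losing a constant factor on each, and without any information on how the coarse or the localized targets mix. We overcome it with a functional inequality that passes from one level to the next. In the resulting method the accuracy varies along each trajectory and the sample size varies across levels. Combining these two uses of a hierarchy was suggested in the conclusions of \cite{WZ24}. Our sampler is not a variant of SVGD, and we use no estimate from that paper.

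The sampler is assembled from known devices. Subchains on coarse models come from delayed acceptance \cite{CF05} and its recursive version with random subchain lengths \cite{LDFMS23}, which is the closest earlier algorithm. Local corrections of a coarse forward map appear in \cite{CFO19}. Localization by an auxiliary variable underlies the proximal sampler \cite{LST21,CCSW22}, and localized surrogate proposals on two levels are studied in \cite{KS}. The acceptance rule for scores is the factorized filter of \cite{PW12,MKK14}, combined with a Poisson estimator \cite{BPRF06}. Our level differences are related to \cite{Bennett76,HSS13}. For Gaussian targets, optimal cost bounds are known for multigrid Monte Carlo \cite{GS89,KMS24}, which coarsens the parameter rather than the forward model. We are not aware of an earlier mixing bound for a recursive scheme that is uniform in the number of levels and covers non-log-concave targets.

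\paragraph{Contributions:}
\begin{itemize}
\item We construct a multilevel Markov chain whose spectral gap is bounded below independently of $\kappa$ and $d$. On the first level that is globally accurate, one step costs $\kappa^{\max\{2,q/\beta\}}$, up to logarithms if $q=2\beta$. For $q>2\beta$ this is the price of a bounded number of evaluations on that level (Theorem~\ref{thm:mixing}).
\item We estimate posterior expectations of Lipschitz and of bounded measurable functions at cost $(\kappa/\eps)^{\max\{2,q/\beta\}}$, up to burn-in. We prove a matching lower bound for all randomized algorithms that use scores, including every variant of SVGD. For $q=2\beta$ both bounds carry logarithms and differ by at most a power of $\log\kappa$ (Theorems~\ref{thm:complexity} and~\ref{thm:lower}).
\item The same construction works with evaluations of the forward map. For small noise and sufficiently smooth forward maps, an effective sample then costs as much as one forward solve of accuracy $\sigma$, up to logarithms (Section~\ref{sec:noise}).
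\end{itemize}

\subsection{Preliminaries and notation}
We write $\nu[g]=\int g\,\dd\nu$, and denote the Euclidean norm by $\|\cdot\|$ and the norm of $L^2(\nu)$ by $\|\cdot\|_\nu$. The Dirichlet form of a $\nu$-reversible Markov kernel $P$ is
\[
\cE_P(g)=\langle g,g-Pg\rangle_\nu=\frac12\iint\big(g(x)-g(x')\big)^2\,\nu(\dd x)P(x,\dd x').
\]
We fix length scales $\lambda_1,\dots,\lambda_d>0$ and put
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_d),\qquad D^2=\lambda_1^2+\dots+\lambda_d^2 .
\]
The probability density $\varrho(t)=\frac{15}{16}(1-t^2)_+^2$ is continuously differentiable and has Fisher information $\int_{-1}^1(\varrho')^2/\varrho=\int_{-1}^1 15t^2\,\dd t=10$. For $R>0$ we define the window
\[
p_R(x)=\prod_{j=1}^d\frac1{R\lambda_j}\,\varrho\Big(\frac{x_j}{R\lambda_j}\Big).
\]
We call the support of $p_R(z-\cdot)$ the box of radius $R$ around $z$. Its points satisfy $\|x-z\|\le RD$. The constants hidden in $\lesssim$ and $\asymp$ depend only on the exponents $\beta$, $q$ and $s$ introduced in Section~\ref{sec:ML}.

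\section{Localized Markov chains}\label{sec:local}
We consider targets of the form \eqref{eq:posterior} with $F:\R^d\to\R^{n_y}$, and an initial distribution $\rho_0$ from which we can draw samples.

\begin{assumption}\label{ass:target}
The following hold for some $K\ge0$:
\begin{itemize}
\item[A1] The measure $\Q_0$ has a locally integrable Lebesgue density of product form, and $\psi:\R^{n_y}\to\R$ is $1$-Lipschitz.
\item[A2] The Poincar\'e inequality $\Var_\pi(g)\le\|\Lambda\nabla g\|_\pi^2$ holds for all locally Lipschitz $g\in L^2(\pi)$.
\item[A3] The initial distribution satisfies $\|\dd\rho_0/\dd\pi\|_{L^4(\pi)}\le e^K$.
\end{itemize}
\end{assumption}

Lebesgue measure is an admissible choice of $\Q_0$. If $\Q_0$ is Gaussian with covariance $\Lambda^2$ and $\psi\circ F$ is convex, then A2 holds \cite{BGL14} and $D^2$ is the trace of the prior covariance. A non-log-concave example is given in Section~\ref{sec:noise}.

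A Poincar\'e inequality is inherited neither by the restriction of $\pi$ to a box nor by a coarse approximation of $\pi$. We therefore track the following property in place of the spectral gap.

\begin{definition}\label{def:type}
Let $a,b>0$. A $\nu$-reversible kernel $P$ is of type $(a,b)$ if there is a linear map $S$ from the bounded measurable functions to $C^1(\R^d)$ such that $\sup(|Sg|+\|\nabla Sg\|)\le C_S\sup|g|$ for some $C_S<\infty$ and
\begin{equation}\label{eq:type}
\frac1a\|g-Sg\|_\nu^2+\frac1b\|\Lambda\nabla Sg\|_\nu^2\le\cE_P(g).
\end{equation}
For a family of kernels we require that $S$ depends measurably on the parameter and that $C_S$ does not depend on it.
\end{definition}

One may think of $1/b$ as the time for which a Langevin diffusion has to run in order to match one step of $P$. The size of $C_S$ plays no role, and all maps $S$ below are given by explicit integrals. An independent draw from $\nu$ is of type $(1,b)$ for every $b>0$, with $Sg=\nu[g]$. If $\nu$ satisfies $\Var_\nu(h)\le C\|\Lambda\nabla h\|_\nu^2$, then the triangle and Cauchy--Schwarz inequalities give
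\begin{equation}\label{eq:gap}
\Var_\nu(g)\le\big(\|g-Sg\|_\nu+\sqrt C\,\|\Lambda\nabla Sg\|_\nu\big)^2\le(a+Cb)\,\cE_P(g).
\end{equation}

We need two operations on kernels. All proofs are given in the appendix.

\begin{lemma}[Repetition]\label{lem:repeat}
Let $P$ be of type $(a,b)$. Applying $P$ a random number of times, geometrically distributed on $\N_0$ with mean $\gamma>0$, gives a $\nu$-reversible kernel of type $(1+a/\gamma,\,b/\gamma)$.
\end{lemma}

The second operation replaces the target by a surrogate inside a random box. Let $\nu$ be a probability measure and $R,r>0$. Whenever $\nu[p_R(z-\cdot)]>0$, let $\nu_z\propto p_R(z-\cdot)\nu$. Suppose that
\begin{equation}\label{eq:surrogate}
\nu_z\propto e^{-U_z}\nu_z',\qquad |U_z|\le r\quad\text{on the box of radius $R$ around $z$},
\end{equation}
for a probability measure $\nu_z'$ on this box. Let $T_z$ be a $\nu_z'$-reversible kernel, and suppose that on the box
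\begin{equation}\label{eq:balance}
e^{-U_z(x)}\alpha_z(x,x')=e^{-U_z(x')}\alpha_z(x',x),\qquad e^{-2r}\le\alpha_z(x,x')\le1 .
\end{equation}
The \emph{localized move} from $x$ draws $z\sim p_R(\cdot-x)$ and $x'\sim T_z(x,\cdot)$. It goes to $x'$ with probability $\alpha_z(x,x')$ and otherwise stays at $x$.

\begin{lemma}[Localization]\label{lem:localize}
If the kernels $T_z$ are of type $(a,b)$, then the localized move is $\nu$-reversible and of type
\[
\big(e^{4r}a,\ e^{4r}(b+10aR^{-2})\big).
\]
\end{lemma}

The coefficient of $b$ tends to one as $r\to0$. This is what allows us to nest arbitrarily many levels.

\section{Multilevel sampling}\label{sec:ML}
We wish to estimate $\pi[\varphi]$ for the following class of functions. After scaling, it contains all Lipschitz and all bounded measurable functions.

\begin{assumption}\label{ass:phi}
The function $\varphi:\R^d\to\R$ is measurable and $|\varphi(x)-\varphi(x')|\le1+\|x-x'\|/D$.
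\end{assumption}

We treat two kinds of access to the target, through scores and through the forward map.

\begin{assumption}\label{ass:levels}
Let $\kappa\ge1$, $\beta,q>0$ and $\delta_\ell=\kappa2^{-\beta\ell}$. The maps $F_\ell:\R^d\to\R^{n_y}$, $\ell\in\N_0$, converge pointwise to $F$. With $F_{-1}=0$ and $\Delta_\ell=F_\ell-F_{\ell-1}$, one of the following holds:
\begin{itemize}
\item[(S)] We have $n_y=1$, $\psi(v)=v$, $F_\ell\in C^1$ and $\|\nabla\Delta_\ell\|\le\delta_\ell/D$ for all $\ell\ge0$. Only $\nabla F_\ell$ can be evaluated, at cost $2^{q\ell}$. In this case we set $s=1$.
\item[(F)] We have $\|\Delta_\ell\|\le\delta_\ell$ for all $\ell\ge1$. For some $s\in\N$ and all $\ell\ge0$, the Taylor polynomial $\Delta_{\ell,z}$ of $\Delta_\ell$ at $z$ of degree $s-1$ satisfies
\begin{equation}\label{eq:taylor}
\|\Delta_\ell(x)-\Delta_{\ell,z}(x)\|\le\delta_\ell\big(\|x-z\|/D\big)^s,\qquad x,z\in\R^d .
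\end{equation}
Evaluating $F_\ell$ and its derivatives up to order $s-1$ at a point costs $2^{q\ell}$.
\end{itemize}
\end{assumption}

In case (S), \eqref{eq:taylor} holds with $\Delta_{\ell,z}=\Delta_\ell(z)$. By the cost of a method we mean the expected total cost of these evaluations. As in \cite{WZ24}, other operations are not charged.

\begin{remark}
The bounds $\|\nabla\log\pi_\ell\|\le C_V$ and $\|\nabla\log\pi_\ell-\nabla\log\pi\|\le C_{\rm app}2^{-\beta\ell}$ assumed in \cite{WZ24} imply (S), with $\Q_0$ the Lebesgue measure and $\kappa=\max\{1,DC_V,(1+2^\beta)DC_{\rm app}\}$. Case (S) also covers Gaussian priors, whose score is unbounded.
\end{remark}

For a difference $U$ of two potentials we use the acceptance probability
\begin{equation}\label{eq:alpha}
\alpha_U(x,x')=\begin{cases}
\exp\big(-\int_0^1\langle\nabla U(x+t(x'-x)),x'-x\rangle_+\,\dd t\big)&\text{in case (S)},\\[2pt]
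\min\{1,e^{U(x)-U(x')}\}&\text{in case (F)}.
\end{cases}
\end{equation}
In both cases $\alpha_U(x,x')/\alpha_U(x',x)=e^{U(x)-U(x')}$, which is the identity in \eqref{eq:balance}. In case (F) we set $\widehat\alpha_U=\alpha_U$. In case (S) we choose $\tau>0$ with $\tau\ge\Lip(U)\|x-x'\|$, draw a Poisson process $(t_i)$ of intensity $\tau$ on $[0,1]$, and set
\begin{equation}\label{eq:poisson}
\widehat\alpha_U(x,x')=\prod_i\Big(1-\tau^{-1}\langle\nabla U(x+t_i(x'-x)),x'-x\rangle_+\Big)\in[0,1].
\end{equation}
Then $\E[\widehat\alpha_U]=\alpha_U$, and only gradients are evaluated.

\begin{remark}\label{rem:lazy}
Suppose we know that $\Lip(U)\|x-x'\|\le2r$ in case (S), or that $|U(x)-U(x')|\le2r$ in case (F). Then $\alpha_U(x,x')\ge e^{-2r}$, and a test passed with probability $\alpha_U(x,x')$ needs at most $4r$ evaluations of $\nabla U$ or $U$ on average. In case (S) we take $\tau=2r$ and accept with probability $\widehat\alpha_U$. In case (F) we draw the uniform variable of the test first, and evaluate $U$ only if it exceeds $e^{-2r}$.
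\end{remark}

Let $J\ge0$ be the smallest level with $\sum_{m>J}\delta_m\le\frac12$. Since $\kappa\ge1$, we have
\begin{equation}\label{eq:J}
\delta_J\asymp1,\qquad 2^{\beta J}\asymp\kappa .
\end{equation}
For $\ell\ge J$ we put $\pi_\ell\propto e^{-\psi(F_\ell)}\Q_0$. These measures are well defined and satisfy a Poincar\'e inequality by Proposition~\ref{prop:stability} below. The levels below $J$ are only ever used inside boxes.

\subsection{Single level approximation}
Let $s=1$ and $L\ge J$, so that $\Lip(F_L)\lesssim\kappa/D$. Consider the localized move for $\pi_L$ with $R=1/\kappa$ whose proposal is an independent draw from the normalization of $p_R(z-\cdot)\Q_0$. By Lemma~\ref{lem:localize} and \eqref{eq:gap}, its spectral gap is at least of order $\kappa^{-2}$. A bias of order $\eps$ is guaranteed by $\delta_L\asymp\eps$, see Lemma~\ref{lem:variance}. The resulting cost bound for a stationary ergodic average is
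\begin{equation}\label{eq:SL}
\kappa^2\eps^{-2}\,2^{qL}\asymp(\kappa/\eps)^{2+q/\beta}.
\end{equation}

\subsection{Multilevel approximation}
For $0\le\ell\le J$ we choose the parameters
\begin{equation}\label{eq:parameters}
\gamma=2^{\frac\beta s+\frac q2},\qquad w_\ell=2^{\frac13(\frac\beta s-\frac q2)(J-\ell)},\qquad \Omega=\sum_{m=0}^Jw_m,\qquad r_\ell=\frac{w_\ell}\Omega,\qquad R_\ell=r_\ell\,\delta_\ell^{-1/s}.
\end{equation}
The method has three components.

\begin{enumerate}
\item {\bf Cycle:} Let $\mu$ be a nonzero, finite, compactly supported product measure, and let $u:\R^d\to\R^{n_y}$ be a polynomial of degree less than $s$. For $-1\le\ell\le J$ the kernel $\Cycle(\ell,u,\mu)$ has the target
\[
\nu^{\ell,u,\mu}\propto e^{-\psi(F_\ell+u)}\mu .
\]
For $\ell=-1$ it is an independent draw from this measure, which involves no evaluation of the model. For $\ell\ge0$ it moves from $x$ as follows.
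\begin{enumerate}
\item Draw $z\sim p_{R_\ell}(\cdot-x)$, and set $\mu_z=p_{R_\ell}(z-\cdot)\mu$ and $u_z=u+\Delta_{\ell,z}$.
\item Starting at $x$, apply $\Cycle(\ell-1,u_z,\mu_z)$ a geometric number of times with mean $\gamma$. Call the result $x'$.
\item Accept $x'$ with probability $\alpha_{U_z}(x,x')$, where $U_z=\psi(F_\ell+u)-\psi(F_{\ell-1}+u_z)$.
\end{enumerate}
In case (S) the constants $u$ and $u_z$ affect neither the targets nor $\nabla U_z=\nabla\Delta_\ell$, so they are never computed. For $s=1$ the draw on level $-1$ consists of $d$ independent one-dimensional draws.

\item {\bf Chain on level $\ell\ge J$:} Put $V_m=\psi(F_m)-\psi(F_{m-1})$ for $m>J$. With probability $\frac12$ the kernel $P_\ell$ stays at $x$. Otherwise it draws $z\sim p_1(\cdot-x)$ and applies $\Cycle(J,0,p_1(z-\cdot)\Q_0)$ a geometric number of times with mean $\Omega^3$. The result $x'$ is accepted if it passes independent tests with probabilities $\alpha_{V_m}(x,x')$, $m=J+1,\dots,\ell$. These are carried out as in Remark~\ref{rem:lazy} with $r=\delta_m$.

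\item {\bf Level differences:} For $\ell>J$ let
\begin{equation}\label{eq:xi}
\xi_\ell(x,x')=\big(1-\widehat\alpha_{V_\ell}(x,x')\big)\big(\varphi(x)-\varphi(x')\big).
\end{equation}
In case (S) each evaluation uses a new Poisson process, with $\tau=1+\delta_\ell\|x-x'\|/D$.
\end{enumerate}

Let $(X^\ell_n)_{n\ge0}$ and $(\widetilde X^\ell_n)_{n\ge0}$ be Markov chains with kernel $P_\ell$ and initial distribution $\rho_0$. All of these chains are independent. Given a finest level $L\ge J$, sample sizes $N_\ell\in\N$ and a burn-in time $n_0$, the multilevel estimator is
\begin{equation}\label{eq:estimator}
\est[\varphi]=\frac1{N_J}\sum_{i=1}^{N_J}\varphi\big(X^J_{n_0+i}\big)+\sum_{\ell=J+1}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\xi_\ell\big(X^\ell_{n_0+i},\widetilde X^{\ell-1}_{n_0+i}\big).
\end{equation}

\section{Convergence analysis}\label{sec:convergence}
\subsection{Main result}\label{ssec:main}
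The cost of mixing is described by
\[
W(\kappa)=\begin{cases}
\kappa^{q/\beta},&q>2\beta/s,\\
(1+\log\kappa)^4\,\kappa^{2/s},&q=2\beta/s,\\
\kappa^{2/s},&q<2\beta/s.
\end{cases}
\]

\begin{theorem}[Multilevel mixing]\label{thm:mixing}
Under Assumptions~\ref{ass:target} and \ref{ass:levels} there is $c>0$, depending only on $\beta$, $q$ and $s$, with the following properties. For every $\ell\ge J$ the kernel $P_\ell$ is $\pi_\ell$-reversible and of type $(1/c,1/c)$, and
\begin{equation}\label{eq:mixing}
\|P_\ell^ng-\pi_\ell[g]\|_{\pi_\ell}\le e^{-cn}\|g\|_{\pi_\ell},\qquad g\in L^2(\pi_\ell),\ n\in\N_0 .
\end{equation}
The cost of one step satisfies
\begin{equation}\label{eq:stepcost}
\cost(P_\ell)\lesssim W(\kappa)+\sum_{m=J+1}^\ell\delta_m2^{qm}.
\end{equation}
\end{theorem}

The Poincar\'e inequality is not used for the type or the cost. Since a single evaluation on level $J$ costs $2^{qJ}\asymp\kappa^{q/\beta}$, an effective sample from $\pi_J$ costs a bounded number of such evaluations whenever $q>2\beta/s$.

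\begin{theorem}[Error bound]\label{thm:error}
Under Assumptions~\ref{ass:target}, \ref{ass:phi} and \ref{ass:levels}, we have for all $L\ge J$ and $n_0\ge2K/c$
\[
\E\big[|\est[\varphi]-\pi[\varphi]|^2\big]^{\frac12}\lesssim\Big(\sum_{\ell=J}^L\frac{\delta_\ell^2}{N_\ell}\Big)^{\frac12}+\delta_L+(L-J+1)\,e^{K-cn_0/2}.
\]
\end{theorem}

\begin{remark}
The proof applies without change to functions $\varphi$ with values in a separable Hilbert space. Let $k$ be a kernel for which the Stein feature $\varphi(x)=k(x,\cdot)\nabla\log\pi(x)+\nabla_1k(x,\cdot)$ is bounded and has mean zero under $\pi$, as in \cite{WZ24}. After scaling, the theorem bounds the kernel Stein discrepancy of the signed measure $\est$. The measure does not depend on $k$.
\end{remark}

\subsection{Stability of the posterior}\label{ssec:stability}
From level $J$ on, the approximate posteriors inherit the properties of $\pi$.

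\begin{proposition}\label{prop:stability}
Let Assumptions~\ref{ass:target} and \ref{ass:levels} hold, and let $\bar x$ be the mean of $\pi$. For $\ell\ge J$ the probability measure $\pi_\ell$ is well defined, and for all bounded $g\in C^1(\R^d)$
\[
\Var_{\pi_\ell}(g)\le3\|\Lambda\nabla g\|_{\pi_\ell}^2,\qquad
\Big\|\frac{\dd\rho_0}{\dd\pi_\ell}\Big\|_{\pi_\ell}\lesssim e^K,\qquad
\int\|x-\bar x\|^4\,(\pi+\pi_\ell)(\dd x)\lesssim D^4 .
\]
\end{proposition}

\subsection{Variance reduction without coupling}\label{ssec:variance}
In \cite{WZ24} the level differences are small because two dynamics with the same initial state stay close. This is the source of a factor that grows with time. In \eqref{eq:estimator} the chains are independent, and the differences are small because of the weight in \eqref{eq:xi}.

\begin{lemma}\label{lem:variance}
Let Assumptions~\ref{ass:target}, \ref{ass:phi} and \ref{ass:levels} hold. For $\ell>J$ and $(X,X')\sim\pi_\ell\otimes\pi_{\ell-1}$, the random variable $\xi=\xi_\ell(X,X')$ satisfies
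\[
\E[\xi]=\pi_\ell[\varphi]-\pi_{\ell-1}[\varphi],\qquad\E[\xi^2]\lesssim\delta_\ell^2,\qquad\E[\xi^4]\lesssim1 .
\]
Moreover, $|\pi_L[\varphi]-\pi[\varphi]|\lesssim\delta_L$ for all $L\ge J$.
\end{lemma}

\section{Complexity analysis}\label{sec:complexity}
We denote the usual MLMC cost by
\[
\cC(\eps)=\begin{cases}
\eps^{-q/\beta},&q>2\beta,\\
|\log\eps|^2\eps^{-2},&q=2\beta,\\
\eps^{-2},&q<2\beta.
\end{cases}
\]

\begin{theorem}[Multilevel complexity]\label{thm:complexity}
Let Assumptions~\ref{ass:target}, \ref{ass:phi} and \ref{ass:levels} hold. For $\eps\in(0,\frac12]$ choose
\[
L=J+\Big\lceil\frac{\log_2(1/\eps)}\beta\Big\rceil,\qquad
N_{J+i}=\big\lceil\eps^{-2}\,\Sigma\,2^{-(\beta+q/2)i}\big\rceil,\qquad
n_0=\Big\lceil\frac{2K+4|\log\eps|}c\Big\rceil,
\]
where $\Sigma=\sum_{i=0}^{L-J}2^{(q/2-\beta)i}$. Then
\[
\E\big[|\est[\varphi]-\pi[\varphi]|^2\big]^{\frac12}\lesssim\eps
\qquad\text{and}\qquad
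\cost_{\rm ML}\lesssim(1+K\eps)\,W(\kappa)\,\cC(\eps).
\]
In particular, if $s=1$ and $q\ne2\beta$, then $\cost_{\rm ML}\lesssim(1+K\eps)(\kappa/\eps)^{\max\{2,q/\beta\}}$.
\end{theorem}

Thus the sum of the two exponents in \eqref{eq:SL} is replaced by their maximum, jointly in $\kappa$ and $\eps$. The dimension enters only through $\kappa$ and $K$.

For the lower bounds we allow any algorithm that knows $\Q_0$, $\rho_0$, $\psi$, $\varphi$ and all constants. It may choose points and levels adaptively and at random, and may perform unlimited further computations.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Q_0=\rho_0$ be uniform on $[0,1]^d$, and let $n_y=1$, $\psi(v)=v$, $\Lambda=I$, $K=2$ and $\varphi(x)=\min\{1,\max\{0,x_1\}\}$. Fix one of the cases (S) and (F). Suppose that an algorithm estimates $\pi[\varphi]$ with root mean square error at most $\eps$ and cost at most $\Gamma$ whenever Assumptions~\ref{ass:target} and \ref{ass:levels} hold.
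\begin{itemize}
\item[(a)] In case (S) with $d=1$, we have $\Gamma\gtrsim\cC(\eps/\kappa)$ for all $\kappa\ge1$ and $\eps\le1/400$.
\item[(b)] In either case there are $c_d,\eps_d>0$, depending only on $d$, $\beta$, $q$ and $s$, such that
\[
\Gamma\ge c_d\,\kappa^{q/\beta}\,\eps^{-\max\{\frac q\beta,\frac{2d}{d+2s}\}}\qquad\text{for all }\kappa\ge1,\ \eps\le\eps_d .
\]
This remains true if each evaluation returns $F_\ell$ together with all of its derivatives.
\end{itemize}
\end{theorem}

By (a), Theorem~\ref{thm:complexity} is optimal for scores up to a constant if $q\ne2\beta$, and up to the factor $(1+\log\kappa)^4$ if $q=2\beta$. By (b), it is optimal in case (F) up to a constant if $q>2\beta$. The exponent of $\kappa$ is optimal whenever $q\ge2\beta/s$, and the exponent of $\eps$ cannot be lowered uniformly in $d$. The instances used for (a) have large Hessians. Those used for (b) with $s=2$ also satisfy (S) and have bounded Hessians.

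\section{Application to small observational noise}\label{sec:noise}
Let the approximate forward maps $\cG_\ell$ satisfy case (F) of Assumption~\ref{ass:levels} with a constant $\kappa_0$, and let $\sigma\le1$. Then $F_\ell=(y-\cG_\ell)/\sigma$ satisfies (F) with $\kappa=\kappa_0/\sigma$. After rescaling $\psi$, Theorem~\ref{thm:complexity} applies to all noise distributions with a Lipschitz log-density, such as Laplace or Student noise. Gaussian noise is handled by truncating the misfit.

\begin{corollary}\label{cor:gauss}
Let $\Q_0$ be a probability measure with a product density. Suppose that
\[
\pi(\dd x)=Z^{-1}\exp\Big(-\frac{\|y-\cG(x)\|^2}{2\sigma^2}\Big)\Q_0(\dd x)
\]
satisfies A2 and A3, and that $Z\ge e^{-K}$. For $\eps\in(0,\frac12]$ put $B=4\sqrt{K+|\log\eps|}$. Then for every measurable $\varphi:\R^d\to[0,1]$, the expectation $\pi[\varphi]$ can be estimated with root mean square error $\lesssim\eps$ at cost
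\[
\lesssim(1+K\eps)\,W(B\kappa_0/\sigma)\,\cC(\eps).
\]
\end{corollary}

If $K=O(1+|\log\sigma|)$ and $q\ge2\beta/s$, the cost is $\sigma^{-q/\beta}\cC(\eps)$ up to logarithms. With access to Jacobians ($s=2$) this covers all $q\ge\beta$. In contrast to methods based on the Laplace approximation \cite{SSW20}, the posterior need not concentrate at a point.

As an example, let $\Q_0=\mathcal N(0,\diag(j^{-2}))$, write $x=(x_1,x_*)$, and let $\cG(x)=x_1-f(x_*)$ with $f$ bounded and Lipschitz. Under $\pi$, the density of $x_*$ relative to its prior is proportional to $\exp(-(y+f)^2/(2+2\sigma^2))$, which is bounded above and below uniformly in $\sigma$. Moreover,
\[
x_1=\frac{y+f(x_*)}{1+\sigma^2}+\frac{\sigma}{\sqrt{1+\sigma^2}}\,\eta'
\]
with an independent standard normal variable $\eta'$. The Poincar\'e inequality for $(\eta',x_*)$ and the chain rule give A2 with $\lambda_j=C/j$, where $C$ depends only on $y$, $\sup|f|$ and $\Lip(f)$. Hence $D$ is bounded independently of $d$ and $\sigma$, and $Z$ is of order $\sigma$. If $\rho_0$ draws $x_*$ from its prior and $x_1$ uniformly from an interval of length $\sigma$ within distance $O(\sigma)$ of $y+f(x_*)$, then $K=O(1+|\log\sigma|)$. The posterior concentrates on a curved hypersurface. Replacing $f$ by an approximation that differs from it by much more than $\sigma$ gives a nearly singular posterior. The cycle still makes use of such a level.

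\section{Conclusions}
We have shown that a hierarchy which is accurate in the gradient reduces the cost of mixing in the same way as it reduces the cost of averaging. Under a Poincar\'e inequality, this determines the worst-case cost of posterior expectations with inexact scores, apart from the dependence on the initial distribution and a logarithmic gap in the critical case.

The method needs bounds on $\kappa$, $K$ and $\Lambda$ as input. It is independent of the dimension only if $D$ and $K$ are, and for isotropic targets $D^2$ grows linearly in $d$. We have not shown that the term $\kappa^{2/s}$ is necessary in case (F), and we have not tested the method numerically.

\appendix
\section{Proofs of Section~\ref{sec:local}}

\begin{proof}[Proof of Lemma~\ref{lem:repeat}]
The new kernel is
\[
T=\frac1{1+\gamma}\sum_{k\ge0}\Big(\frac\gamma{1+\gamma}\Big)^kP^k=\big(I+\gamma(I-P)\big)^{-1},
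\]
which is $\nu$-reversible. For bounded $g$ let $v=Tg$, so that $g-v=\gamma(I-P)v$. Then
\[
\cE_T(g)=\langle g,g-v\rangle_\nu=\|g-v\|_\nu^2+\gamma\,\cE_P(v)\ge\|g-v\|_\nu^2+\frac\gamma a\|v-Sv\|_\nu^2+\frac\gamma b\|\Lambda\nabla Sv\|_\nu^2 .
\]
By the triangle and Cauchy--Schwarz inequalities, the first two terms on the right sum to at least $\|g-Sv\|_\nu^2/(1+a/\gamma)$. Hence the map $ST$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:localize}]
Let $P$ be the localized move, and let $M_z$ be the kernel of its proposal and acceptance steps for fixed $z$. We write
\[
\nu(\dd x)\,p_R(z-x)\,\dd z=\bar\nu(\dd z)\,\nu_z(\dd x),\qquad \nu_z=Z_z^{-1}e^{-U_z}\nu_z' .
\]
Off the diagonal,
\[
\nu_z(\dd x)M_z(x,\dd x')=Z_z^{-1}e^{-U_z(x)}\alpha_z(x,x')\,\nu_z'(\dd x)T_z(x,\dd x'),
\]
which is symmetric by \eqref{eq:balance}. Integrating against $\bar\nu$ shows that $P$ is $\nu$-reversible and that $\cE_P=\int\cE_{M_z}\,\bar\nu(\dd z)$.

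Fix a bounded $g$. Let $h_z=S_zg$, where $S_z$ belongs to $T_z$, and let $h_z=0$ if $\nu_z$ is undefined. Put $a'=e^{4r}a$ and $b'=e^{4r}b$. Since $e^{-U_z}\alpha_z\ge e^{-3r}$ and $\nu_z\le e^rZ_z^{-1}\nu_z'$,
\begin{equation}\label{eq:conditional}
\cE_{M_z}(g)\ge e^{-3r}Z_z^{-1}\cE_{T_z}(g)\ge\frac1{a'}\|g-h_z\|_{\nu_z}^2+\frac1{b'}\|\Lambda\nabla h_z\|_{\nu_z}^2 .
\end{equation}

We now glue the functions $h_z$ together. Let $\E_x$ denote the expectation over $z\sim p_R(\cdot-x)$, and define
\[
h(x)=\E_x[h_z(x)],\qquad v(x)=\E_x\big[(h_z(x)-h(x))^2\big],\qquad e(x)=\E_x\big[\|\Lambda\nabla h_z(x)\|^2\big].
\]
Integrating \eqref{eq:conditional} against $\bar\nu$ gives
\begin{equation}\label{eq:integrated}
\cE_P(g)\ge\frac1{a'}\|g-h\|_\nu^2+\nu\Big[\frac v{a'}+\frac e{b'}\Big].
\end{equation}
The functions $h_z$ and $\nabla h_z$ are bounded by a fixed multiple of $\sup|g|$, and $p_R\in C_c^1$. Hence $h\in C^1$ obeys a bound of the same kind, and
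\[
\Lambda\nabla h(x)=\E_x[\Lambda\nabla h_z(x)]+\E_x\big[h_z(x)\,\Lambda\nabla_x\log p_R(z-x)\big].
\]
The random vector $\Lambda\nabla_x\log p_R(z-x)$ is centered and has covariance $10R^{-2}I$. Testing against unit vectors shows that the second term has norm at most $(10v(x))^{1/2}/R$. Therefore
\[
\|\Lambda\nabla h\|^2\le\Big(\sqrt e+\frac{\sqrt{10v}}R\Big)^2\le\Big(b'+\frac{10a'}{R^2}\Big)\Big(\frac e{b'}+\frac v{a'}\Big).
\]
Together with \eqref{eq:integrated}, this proves the claim with $Sg=h$.
\end{proof}

\section{Proofs of Section~\ref{sec:convergence}}
\subsection{Proofs of Section~\ref{ssec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
\emph{The cycle.} For $\ell\ge0$, $\Cycle(\ell,u,\mu)$ is a localized move for $\nu^{\ell,u,\mu}$ with radius $R_\ell$ and surrogate $\nu_z'=\nu^{\ell-1,u_z,\mu_z}$. Since $\psi$ is $1$-Lipschitz, \eqref{eq:taylor} gives on the box
\[
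|U_z|\le\|\Delta_\ell-\Delta_{\ell,z}\|\le\delta_\ell R_\ell^s=r_\ell^s\le r_\ell .
\]
In case (S) we also have $\Lip(U_z)\|x-x'\|\le2\delta_\ell R_\ell=2r_\ell$ there. Thus \eqref{eq:surrogate} and \eqref{eq:balance} hold with $r=r_\ell$. By induction and Lemmas~\ref{lem:repeat} and \ref{lem:localize}, the cycle on level $\ell$ is reversible and of type $(a_\ell,b_\ell)$ for all $u$ and $\mu$, where $a_{-1}=1$, $b_{-1}=R_0^{-2}$ and
\[
a_\ell=e^{4r_\ell}\Big(1+\frac{a_{\ell-1}}\gamma\Big),\qquad b_\ell=e^{4r_\ell}\frac{b_{\ell-1}}\gamma+\frac{10a_\ell}{R_\ell^2}.
\]
Because $\sum_\ell r_\ell=1$ and $\gamma>1$, we get $a_\ell\le e^4\gamma/(\gamma-1)$ for all $\ell$. Using \eqref{eq:J} and \eqref{eq:parameters},
\[
b_J\lesssim\sum_{\ell=0}^J\gamma^{\ell-J}R_\ell^{-2}\lesssim\sum_{\ell=0}^J\frac{2^{(\frac\beta s-\frac q2)(J-\ell)}}{r_\ell^2}=\sum_{\ell=0}^J\frac{w_\ell^3\,\Omega^2}{w_\ell^2}=\Omega^3 .
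\]

\emph{The chain.} Since $\Omega\ge w_J=1$, Lemma~\ref{lem:repeat} shows that the proposal of $P_\ell$ is of type $(a,b)$ with $a,b\lesssim1$. It is reversible for the normalization of $p_1(z-\cdot)\pi_J$. On the box of radius one around $z$ we have $|V_m|\le\delta_m$ in case (F). In case (S) we have $|V_m-V_m(z)|\le\delta_m$ and $\Lip(V_m)\|x-x'\|\le2\delta_m$. By the choice of $J$, the conditions \eqref{eq:surrogate} and \eqref{eq:balance} hold for $\nu=\pi_\ell$ with $r=\frac12$, with $U_z=\sum_{m=J+1}^\ell V_m$ up to a constant, and with $\alpha_z=\prod_{m=J+1}^\ell\alpha_{V_m}$.

We apply Lemma~\ref{lem:localize} with $R=1$. Staying put with probability $\frac12$ halves the Dirichlet form. Hence $P_\ell$ is $\pi_\ell$-reversible and of type $(a,b)$ with $a,b\lesssim1$. Proposition~\ref{prop:stability} and \eqref{eq:gap} give $\Var_{\pi_\ell}(g)\lesssim\cE_{P_\ell}(g)$ for bounded $g$, and by density for all $g\in L^2(\pi_\ell)$. As $P_\ell$ is positive semidefinite, \eqref{eq:mixing} follows.

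\emph{The cost.} A cycle on level $J$ calls the cycle on level $\ell$ on average $\gamma^{J-\ell}$ times. Not counting its own recursive calls, each of these costs $\lesssim2^{q\ell}$. Up to a constant, the proposal of $P_\ell$ therefore costs at most
\[
\Omega^3\sum_{m=0}^J\gamma^{J-m}2^{qm}=2^{qJ}\,\Omega^3\sum_{m=0}^Jw_m^3 .
\]
The factor $\Omega^3\sum_mw_m^3$ is bounded if $q>2\beta/s$, equals $(J+1)^4$ if $q=2\beta/s$, and is of order $2^{(2\beta/s-q)J}$ if $q<2\beta/s$. By \eqref{eq:J} the cost of the proposal is $\lesssim W(\kappa)$. By Remark~\ref{rem:lazy}, the test on level $m>J$ costs $\lesssim\delta_m2^{qm}$. This proves \eqref{eq:stepcost}, uniformly in the current state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Adding a constant to $\varphi$ does not change the error, so we may assume $\varphi(\bar x)=0$. Fix $\ell>J$, and put $\nu=\pi_\ell\otimes\pi_{\ell-1}$ and $\mathbf P=P_\ell\otimes P_{\ell-1}$. Applying \eqref{eq:mixing} in each variable separately gives
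\begin{equation}\label{eq:product}
\|\mathbf P^ng-\nu[g]\|_\nu\le2e^{-cn}\|g\|_\nu .
\end{equation}
Let $E_\ell$ be the average on level $\ell$ in \eqref{eq:estimator}, minus $\pi_\ell[\varphi]-\pi_{\ell-1}[\varphi]$.

Suppose first that the pair of chains is stationary, and denote the corresponding expectation by $\E_\nu$. We apply \eqref{eq:product} to the conditional mean of $\xi_\ell$ given the state. By Lemma~\ref{lem:variance}, two summands at distance $n$ have covariance $\lesssim e^{-cn}\delta_\ell^2$. Together with Jensen's inequality this gives
\begin{equation}\label{eq:stationary}
\E_\nu[E_\ell]=0,\qquad\E_\nu[E_\ell^2]\lesssim\delta_\ell^2/N_\ell,\qquad\E_\nu[E_\ell^4]\lesssim1 .
\end{equation}

Now let the chains start from $\rho_0$, and put $\chi=e^{2K-cn_0}\le1$. By the Cauchy--Schwarz inequality, Proposition~\ref{prop:stability} and \eqref{eq:product},
\begin{equation}\label{eq:burnin}
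\big|\E[g(X_n^\ell,\widetilde X_n^{\ell-1})]-\nu[g]\big|\lesssim\chi\|g\|_\nu,\qquad n\ge n_0 .
\end{equation}
We take for $g$ the conditional expectations of $E_\ell$ and of $E_\ell^2$ given the state at time $n_0$. Both satisfy $\|g\|_\nu\lesssim1$ by \eqref{eq:stationary}. Hence
\[
|\E[E_\ell]|\lesssim\chi,\qquad\E[E_\ell^2]\lesssim\delta_\ell^2/N_\ell+\chi .
\]
The same argument with a single chain gives these bounds for $E_J$, the first average minus $\pi_J[\varphi]$. Here we use $\pi_J[\varphi^4]\lesssim1\asymp\delta_J$. The variables $E_J,\dots,E_L$ are independent, so
\[
\E\big[|\est[\varphi]-\pi_L[\varphi]|^2\big]\le\sum_{\ell=J}^L\E[E_\ell^2]+\Big(\sum_{\ell=J}^L|\E[E_\ell]|\Big)^2\lesssim\sum_{\ell=J}^L\frac{\delta_\ell^2}{N_\ell}+(L-J+1)^2\chi .
\]
The bound on the bias in Lemma~\ref{lem:variance} completes the proof.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:stability}}

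\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Since $\lambda_j\le D$, A2 implies $\Var_\pi(g)\le D^2\|\nabla g\|_\pi^2$. Under this inequality every $1$-Lipschitz function $g$ is integrable and satisfies $\pi[e^{(g-\pi[g])/D}]\le3$, see \cite[Section~4.4]{BGL14}. Applying A2 to the coordinates gives $\int\|x-\bar x\|^2\,\dd\pi\le D^2$, and hence
\begin{equation}\label{eq:exponential}
\int e^{\|x-\bar x\|/D}\,\pi(\dd x)\le3e .
\end{equation}

Let $U=\psi(F_\ell)-\psi(F)$. In case (F) we have $|U|\le\frac12$. In case (S) we have $U\in C^1$ and $\|\nabla U\|\le1/(2D)$, and we subtract a constant so that $U(\bar x)=0$. In both cases $\pi[e^{2|U|}]\le3e$. It follows that $\pi[e^{-U}]\asymp1$, that $\pi_\ell=e^{-U}\pi/\pi[e^{-U}]$ is well defined, and that
\[
\|\dd\pi_\ell/\dd\pi\|_\pi+\|\dd\pi/\dd\pi_\ell\|_\pi\lesssim1 .
\]
The moment bound follows from \eqref{eq:exponential} and the Cauchy--Schwarz inequality. In the same way A3 gives
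\[
\Big\|\frac{\dd\rho_0}{\dd\pi_\ell}\Big\|_{\pi_\ell}^2=\int\Big(\frac{\dd\rho_0}{\dd\pi}\Big)^2\frac{\dd\pi}{\dd\pi_\ell}\,\dd\pi\lesssim e^{2K}.
\]

It remains to prove the Poincar\'e inequality. In case (F) the supremum and the infimum of $\dd\pi_\ell/\dd\pi$ have ratio at most $e$. Thus $\Var_{\pi_\ell}(g)\le\|g-\pi[g]\|_{\pi_\ell}^2\le e\|\Lambda\nabla g\|_{\pi_\ell}^2$. In case (S), choose $t\in\R$ such that $(g-t)e^{-U/2}$ has mean zero under $\pi$, and apply A2 to this function. Since $\|\Lambda\nabla U\|\le\frac12$, we obtain
\[
\|g-t\|_{\pi_\ell}\le\|\Lambda\nabla g\|_{\pi_\ell}+\tfrac14\|g-t\|_{\pi_\ell},
\]
which gives the constant $16/9\le3$.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:variance}}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
We have $\pi_\ell\propto e^{-V_\ell}\pi_{\ell-1}$, and $e^{-V_\ell(x)}\alpha_{V_\ell}(x,x')$ is symmetric. Therefore the measure $\alpha_{V_\ell}(x,x')\pi_\ell(\dd x)\pi_{\ell-1}(\dd x')$ is symmetric, and it integrates $\varphi(x)-\varphi(x')$ to zero. This proves the formula for $\E[\xi]$.

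Let $Y=1+\|X-X'\|/D$. Then $|\xi|\le Y$, and $\E[Y^4]\lesssim1$ by Proposition~\ref{prop:stability}. In case (F) we have $1-\widehat\alpha_{V_\ell}\le2\delta_\ell$. In case (S), let $M$ be the number of Poisson points in \eqref{eq:poisson}. Then $1-\widehat\alpha_{V_\ell}\le\delta_\ell YM/\tau$, and $\E[M^2/\tau^2\mid X,X']=1+1/\tau\le2$. In both cases $\E[\xi^2]\le4\delta_\ell^2\,\E[Y^4]$.

For the bias, let $(X,X')\sim\pi\otimes\pi_L$ and $U=\psi(F)-\psi(F_L)$. Then $|U(X)-U(X')|\lesssim\delta_LY$. The same symmetry argument, with the acceptance probability $\min\{1,e^{U(x)-U(x')}\}$, gives
\[
|\pi[\varphi]-\pi_L[\varphi]|\le\E\big[|U(X)-U(X')|\,Y\big]\lesssim\delta_L .\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:complexity}}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Since $\delta_{J+i}\asymp2^{-\beta i}$, we have $\delta_L\lesssim\eps$ and $\sum_\ell\delta_\ell^2/N_\ell\lesssim\eps^2$. Moreover $(L-J+1)e^{K-cn_0/2}\le(L-J+1)\eps^2\lesssim\eps$. The error bound follows from Theorem~\ref{thm:error}.

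Put $\theta=\max\{2,q/\beta\}$. Using \eqref{eq:stepcost}, $2^{qJ}\lesssim W(\kappa)$ and $q-\beta\le\beta(\theta-1)$, we find
\[
\cost(P_{J+i})\lesssim W(\kappa)\sum_{m=0}^i2^{(q-\beta)m}\lesssim W(\kappa)\min\big\{2^{qi},2^{\beta(\theta-1)i}\big\}.
\]
Up to a constant, the burn-in of all chains therefore costs at most
\[
n_0W(\kappa)\eps^{1-\theta}\lesssim(1+K\eps)W(\kappa)\eps^{-\theta}.
\]
After burn-in, one evaluation of $\xi_\ell$ costs $\lesssim2^{q\ell}$. In case (S) this uses $\E[\tau]\lesssim1$, which follows from \eqref{eq:burnin} and Proposition~\ref{prop:stability}. The remaining cost is thus bounded by a constant times
\[
W(\kappa)\sum_{i=0}^{L-J}N_{J+i}2^{qi}\lesssim W(\kappa)\big(\eps^{-2}\Sigma^2+\eps^{-q/\beta}\big)\lesssim W(\kappa)\,\cC(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The uniform distribution on $[0,1]^d$ has Poincar\'e constant less than $1/9$, and $e^2<9$. Hence Assumption~\ref{ass:target} holds whenever the oscillation of $F$ on the cube is at most $2$. Fix a smooth function $\zeta:\R^d\to[0,1]$ with support in $(0,1)^d$ and $\int\zeta=\frac12$.

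(a) Let $\eta=100\eps\le\frac14$, and let $L\ge0$ be the largest level with $\delta_L\ge4\eta$. Put
\[
A=\sum_{\ell=0}^L\delta_\ell2^{q\ell/2},\qquad t_\ell=\frac{2\eta}A\,2^{q\ell/2},\quad 0\le\ell\le L .
\]
Then $t_\ell\le2\eta/\delta_L\le\frac12$ and $\sum_\ell\delta_\ell t_\ell=2\eta$. For $\omega\in\{\pm1\}$ and $M\in\N$, let $\omega_{\ell,j}$ be independent random signs with means $\omega t_\ell$. Define $\Delta_\ell=0$ for $\ell>L$, and for $\ell\le L$
\[
\Delta_\ell(0)=0,\qquad\Delta_\ell'(x)=\delta_\ell\sum_{j=0}^{M-1}\omega_{\ell,j}\,\zeta(Mx-j).
\]
Every realization satisfies (S). By the law of large numbers and the uniform Lipschitz bound, $F(x)\to\omega\eta x$ in probability as $M\to\infty$, uniformly on $[0,1]$.

For $|t|\le\frac14$, the density proportional to $e^{-tx}$ on $[0,1]$ has variance at least $e^{-1/4}/12>1/16$. Its mean therefore decreases in $t$ at rate at least $1/16$. With probability tending to one, the instance thus satisfies Assumption~\ref{ass:target} and
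\[
\omega\big(\tfrac12-\pi[\varphi]\big)>5\eps .
\]
We stop the algorithm if its next evaluation would raise the total cost above $10\Gamma$, and otherwise guess $\omega$ by comparing its output with $\frac12$. On the instances just described, Markov's inequality shows that the guess is correct with probability at least $1-\frac1{10}-\frac1{25}$. For large $M$ it is therefore correct with probability at least $\frac34$ under either value of $\omega$.

We may let an evaluation on level $\ell$ in the $j$th cell reveal all signs $\omega_{m,j}$ with $m\le\min\{\ell,L\}$. By Pinsker's inequality, the two laws of the observations and the internal randomness have Kullback--Leibler divergence at least $\frac12$. On the other hand, a newly revealed sign on level $m$ contributes $t_m\log\frac{1+t_m}{1-t_m}\le4t_m^2$. An evaluation on level $\ell$ thus contributes at most $16\eta^2A^{-2}2^{q\ell}/(1-2^{-q})$. The chain rule gives
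\[
\frac12\le\frac{160\,\eta^2\,\Gamma}{(1-2^{-q})A^2}.
\]
Hence $\Gamma\gtrsim A^2\eps^{-2}$. Since $2^{\beta L}\asymp\kappa/\eps$, this is of order $\cC(\eps/\kappa)$.

(b) We follow the classical argument of Bakhvalov \cite{Bakhvalov}. In this part constants may also depend on $d$. Fix an even $M$ and a level $\ell$ with $\delta_\ell\le1$. Divide $[0,1]^d$ into $M^d$ equal cubes, and pair each cube in the left half with its translate by $\frac12$ in the first coordinate. Independent uniform signs $\omega_1,\dots,\omega_{M^d/2}$ select one cube from each pair. Put $F_m=0$ for $m<\ell$, and for $m\ge\ell$
\[
F_m(x)=F(x)=c_0\,\delta_\ell M^{-s}\sum_{j}\zeta(Mx-j),
\]
where $j/M$ runs over the lower corners of the selected cubes. If $c_0=c_0(d,s)>0$ is small, all assumptions hold.

The normalizing constant of $\pi$ does not depend on the signs. Flipping a sign moves a deficit of mass of order $\delta_\ell M^{-s-d}$ by $\frac12$ in the first coordinate. Consequently
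\[
\pi[\varphi]=\text{const}+\eta\sum_i\omega_i,\qquad|\eta|\ge c_1\delta_\ell M^{-s-d}.
\]
Evaluations below level $\ell$ reveal nothing, and every other evaluation reveals at most one sign. Given the observations, the remaining signs are independent and uniform. Averaging the mean square error over the instances gives
\[
\eps^2\ge\eta^2\big(M^d/2-2^{-q\ell}\Gamma\big).
\]
Thus $\Gamma\ge2^{q\ell}M^d/4$ whenever $c_1\delta_\ell M^{-s-d/2}\ge2\eps$. For small $\eps$ we may take $M=2$ and $\delta_\ell$ of order $\eps$, which gives $\Gamma\ge c_d(\kappa/\eps)^{q/\beta}$. We may also take $\delta_\ell$ of order one and $M$ of order $\eps^{-2/(d+2s)}$, which gives $\Gamma\ge c_d\kappa^{q/\beta}\eps^{-2d/(d+2s)}$.
\end{proof}

\section{Proofs of Section~\ref{sec:noise}}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
We run the method of Theorem~\ref{thm:complexity} with
\[
F_\ell=B\,\frac{y-\cG_\ell}\sigma,\qquad\psi(v)=\frac12\min\Big\{\frac{\|v\|}B,B\Big\}^2,\qquad\kappa=\frac{B\kappa_0}\sigma .
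\]
The function $\psi$ is $1$-Lipschitz. The cost bound carries over, because in case (F) its proof does not use A2.

Let $\pi^B$ be the target \eqref{eq:posterior} for this choice, and let $\pi_\ell^B$ be its approximations. Its likelihood is the maximum of the Gaussian likelihood and $e^{-B^2/2}$. Hence $\pi^B=(1-\vartheta)\pi+\vartheta\pi'$ for a probability measure $\pi'$, where
\[
\vartheta\le e^{K-B^2/2}\le e^{-4K}\eps^8 .
\]
For $\ell\ge J$ we have $e^{-1}\pi^B\le\pi^B_\ell\le e\,\pi^B$, and so $\pi\le2e\,\pi^B_\ell$. In particular $\|\dd\rho_0/\dd\pi^B_\ell\|_{\pi^B_\ell}\lesssim e^K$. Since $\varphi$ is bounded, Lemma~\ref{lem:variance} holds for these measures without any moment bound.

The type of $P_\ell$ was derived without A2. Combining it with $\pi\le2e\,\pi^B_\ell$ and with A2 for $\pi$, as in \eqref{eq:gap}, gives $\Var_\pi(g)\lesssim\cE_{P_\ell}(g)$ for bounded $g$. Therefore
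\[
\Var_{\pi^B_\ell}(g)\le e\,\pi^B\big[(g-\pi[g])^2\big]\lesssim\cE_{P_\ell}(g)+\vartheta\sup|g|^2 .
\]
Positive semidefiniteness gives $\Var_{\pi^B_\ell}(P_\ell g)\le\Var_{\pi^B_\ell}(g)-\cE_{P_\ell}(g)$, and $P_\ell$ does not increase the supremum norm. Iterating, and decreasing $c$ if necessary, we obtain
\[
\|P_\ell^ng-\pi^B_\ell[g]\|_{\pi^B_\ell}\le e^{-cn}\|g\|_{\pi^B_\ell}+C\sqrt\vartheta\,\sup|g|
\]
with $C\lesssim1$. Thus \eqref{eq:product} holds with an additional term $2C\sqrt\vartheta\sup|g|$.

For $0\le\varphi\le1$, the proof of Theorem~\ref{thm:error} applies \eqref{eq:product} only to functions bounded by an absolute constant. That proof therefore remains valid with $\chi$ replaced by $\chi+e^{2K}\sqrt\vartheta\le2\eps^4$. It shows that the root mean square error with respect to $\pi^B[\varphi]$ is $\lesssim\eps$. Finally, $|\pi^B[\varphi]-\pi[\varphi]|\le\vartheta\le\eps$.
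\end{proof}

\end{document}
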